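# A SHORT CONVERGENCE PROOF FOR THE SEQUENTIAL UPDATING SCHEME OF THE LAGRANGE MULTIPLIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Han, Yuan and Zhang introduced a splitting of the augmented Lagrangian method in which the multiplier is updated after each primal block. They proved convergence to a primal-dual solution for an exact version and for an inexact version with summable errors. We give one short proof of both theorems in their original setting: the problem is convex and finite-dimensional, each constraint block has full column rank, and a primal-dual solution exists. One inclusion gives all the required properties of the prediction step. The correction step is Lipschitz continuous by homogeneity, so the inexact version needs no separate contraction estimate.

*2020 Mathematics Subject Classification.* 90C25, 65K10.

*Key words and phrases.* Convex programming, splitting method, prediction-correction method, inexact computation.

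## 1. Introduction

Consider the separable convex minimization model

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here $b\in\mathbb R^l$, each $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, and each $A_i\in\mathbb R^{l\times n_i}$ has full column rank. We assume throughout that (1.1) has a solution with a Lagrange multiplier (see Remark 2.1).

The augmented Lagrangian method [9, 13] minimizes over all blocks of (1.1) together. Minimizing over one block at a time gives the alternating direction method of multipliers [7] when $m=2$, but it may diverge when $m\ge3$ [2]. Dai, Han, Yuan and Zhang [4] obtained a convergent method for every $m$ by updating the multiplier after each block and then applying a correction with an adaptive step size. Their main results are the convergence of this scheme [4, Theorem 4.3] and of its inexact version [4, Theorem 5.3]. A variant with a relaxed step size condition was later proposed in [16].

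The analysis in [4] writes the prediction as a variational inequality with an additional coupling term. It then derives a contraction inequality and bounds the step sizes from below. For the inexact version, it also bounds the step sizes from above and derives a second, perturbed contraction inequality by two applications of Young's inequality. It concludes with the Robbins–Siegmund lemma [14] and a passage to the limit in the subdifferentials.

General frameworks are available for methods of this type. He and Yuan [8] treat corrections given by a fixed matrix. Adaptive corrections that project onto a separating half-space are analyzed by Solodov and Svaiter [17], Latafat and Patrinos [10], Giselsson [6], and Bùi and Combettes [1]. The last three papers are the closest to this note. Their convergence theorems hold in Hilbert space and use the closedness of maximal monotone graphs. They require the output of the resolvent to be exact, which is not the case in the inexact version of [4]. Relative errors are studied in [12], and summable errors for a different projective method in [11].

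We prove both theorems of [4] at once, for all the parameters allowed there. The proof rests on two observations.

1. Pair the new primal blocks with the *first* multiplier of the sweep. The search direction, before scaling by the metric, is then exactly a value of the optimality operator, and no coupling term appears. A single use of monotonicity gives both the descent inequality and the continuity of the prediction.
2. The correction, *including its adaptive step size*, is a homogeneous function of degree one of the prediction residual, and it is smooth away from the origin. It is therefore globally Lipschitz, so summable errors in the subproblems become summable errors in the iterates.

A short compactness argument then gives convergence. We need no step size estimates, perturbed contraction inequality, Robbins–Siegmund lemma, maximal monotonicity or limits of subgradients. The only result we quote is the sum rule for subdifferentials.

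Several of the ideas are known. Using an auxiliary multiplier computed from old primal blocks is a device of He and Yuan; see [8]. The two-point inequality (4.3) and its consequences are the analogues, for this scheme, of [1, Proposition 3.10]; see also the proof of [10, Theorem 3.2]. The compactness argument is the classical one for continuous paracontractions [5], combined with quasi-Fejér monotonicity [3]. Our contribution is the use of the two observations above to reduce both versions of the scheme to that argument.

Section 2 fixes the notation, and Section 3 recalls the scheme. The convergence proof is in Section 4. Section 5 checks that it covers the inexact version, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\|z\|_S^2=z^TSz$ for a symmetric matrix $S$. Put $n=\sum_in_i$, $x=(x_1,\dots,x_m)$, $A=(A_1,\dots,A_m)$ and $u=(x,\lambda)\in\mathbb R^{n+l}$. Let $f_i$ equal $\theta_i$ on $\mathcal X_i$ and $+\infty$ elsewhere. Define

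$$T(u)=\prod_{i=1}^m\big(\partial f_i(x_i)-A_i^T\lambda\big)\times\{Ax-b\},\qquad \mathcal U^*=\{u\mid 0\in T(u)\}.$$

We use the sum rule in the following form [15, Theorem 23.8]: if $g$ is proper and convex, and $h$ is convex and finite everywhere, then $\partial(g+h)=\partial g+\partial h$. In particular, $\partial f_i$ is the sum of $\partial\theta_i$ and the normal cone of $\mathcal X_i$. Thus $u^*\in\mathcal U^*$ if and only if $Ax^*=b$ and, for each $i$, we have $x_i^*\in\mathcal X_i$ and some $\xi_i\in\partial\theta_i(x_i^*)$ satisfies

$$(z-x_i^*)^T(\xi_i-A_i^T\lambda^*)\ge0\qquad\forall z\in\mathcal X_i.$$

So $\mathcal U^*$ is precisely the solution set of the variational inequality [4, (2.3)], and the $x$-part of each of its points solves (1.1). Our standing assumption is that $\mathcal U^*\ne\emptyset$.

The operator $T$ is monotone:

$$(w-w')^T(v-v')\ge0\qquad\text{whenever }v\in T(w),\ v'\in T(w').\tag{2.1}$$

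Indeed, the terms containing $A$ cancel, and each remaining term is nonnegative by adding two subgradient inequalities.

*Remark* 2.1. The assumption $\mathcal U^*\ne\emptyset$ does not weaken the theorems of [4], since they assert convergence to a point of $\mathcal U^*$. In [4] it is inferred from the solvability of (1.1), but that inference needs a constraint qualification. For example, let $\mathcal X_1$ be the closed unit disk, $\theta_1(s,t)=s$ and $A_1=I$. Let $\mathcal X_2=\mathbb R$, $\theta_2=0$, $A_2=(-1,0)^T$ and $b=(0,1)^T$. There is exactly one feasible point. At that point the first block requires $\lambda_1^*=1$, while the second requires $\lambda_1^*=0$.

## 3. The sequential updating scheme for (1.1)

Fix symmetric positive definite matrices $H$ and $G$, of orders $l$ and $n+l$, and numbers $\gamma\in(0,2)$ and $\mu\ge\frac12$. This includes the range $\mu\ge1$ of [4].

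Given any $u=(x,\lambda)\in\mathbb R^{n+l}$, the predictor $\tilde u=(\tilde x,\tilde\lambda)$ is computed by the sweep

$$
\begin{aligned}
\nu_0&=\lambda-H(Ax-b),\\
\tilde x_i&=\arg\min_z\Big\{f_i(z)-\nu_{i-1}^TA_iz+\tfrac\mu2\|A_i(z-x_i)\|_H^2\Big\},\\
\nu_i&=\nu_{i-1}+\mu HA_i(x_i-\tilde x_i),\\
\tilde\lambda&=\lambda-H(A\tilde x-b),
\end{aligned}\tag{3.1}
$$

where the two middle lines are executed for $i=1,\dots,m$ in turn. The multiplier $\nu_i$ is denoted by $\lambda^{k+i/m}$ in [4], except for $\nu_m$, which serves only in our proof. Each subproblem has a unique solution because its objective is closed, proper and strongly convex. Hence the *residual*

$$R(u)=u-\tilde u$$

is defined on all of $\mathbb R^{n+l}$.

Let $L$ be the block lower triangular matrix with blocks $L_{ij}=\mu A_i^THA_j$ for $j\le i$. The two matrices used in the correction step of [4] are

$$M=\begin{pmatrix}L&0\\0&H^{-1}\end{pmatrix},\qquad N=\begin{pmatrix}L+L^T&A^T\\A&2H^{-1}\end{pmatrix}.$$

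The matrix $M$ is invertible because its diagonal blocks are positive definite. The matrix $N$ is positive definite because, for $d=(p,q)\in\mathbb R^n\times\mathbb R^l$,

$$\|d\|_N^2=\mu\sum_{i=1}^m\|A_ip_i\|_H^2+\big(\mu-\tfrac12\big)\|Ap\|_H^2+\tfrac12\|Ap+2H^{-1}q\|_H^2.$$

We combine the direction and the step size of the correction into one map:

$$\Phi(d)=\alpha(d)\,G^{-1}Md,\qquad \alpha(d)=\frac{\|d\|_N^2}{2\|G^{-1}Md\|_G^2}\qquad(d\ne0),\tag{3.2}$$

with $\Phi(0)=0$. Note that $\Phi(d)=0$ only when $d=0$.

> **Algorithm 1** ([4, Algorithm 1]). Choose $u^0\in\mathbb R^{n+l}$. For $k=0,1,\dots$, compute $\tilde u^k$ from $u^k$ by (3.1), and set
> $$u^{k+1}=u^k-\gamma\,\Phi(u^k-\tilde u^k).$$

We omit the stopping test, since the convergence theorems concern the infinite sequence.

## 4. Convergence

The first lemma concerns the prediction, and the second concerns the correction.

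**Lemma 4.1.** *The map $R$ is continuous, its zeros belong to $\mathcal U^*$, and*

$$(u-u^*)^TMR(u)\ge\tfrac12\|R(u)\|_N^2\qquad\forall u\in\mathbb R^{n+l},\ u^*\in\mathcal U^*.\tag{4.1}$$

*Proof.* For $d=(p,q)$ put $Kd=(p,\,q+HAp)$, so that

$$(Kd)^TMd=p^TLp+q^TH^{-1}q+q^TAp=\tfrac12\|d\|_N^2.$$

We claim that $d=R(u)$ satisfies

$$Md\in T(u-Kd).\tag{4.2}$$

By (3.1),

$$u-Kd=(\tilde x,\nu_0),\qquad Md=\big(A_1^T(\nu_1-\nu_0),\,\dots,\,A_m^T(\nu_m-\nu_0),\ A\tilde x-b\big).$$

Thus (4.2) says that $A_i^T\nu_i\in\partial f_i(\tilde x_i)$ for each $i$. This is the optimality condition of the $i$th subproblem, so the claim holds. In particular, $R(u)=0$ implies $0\in T(u)$.

If two pairs $(u,d)$ and $(u',d')$ satisfy (4.2), then (2.1) gives

$$(u-u')^TM(d-d')\ \ge\ \big(K(d-d')\big)^TM(d-d')=\tfrac12\|d-d'\|_N^2.\tag{4.3}$$

The pair $(u^*,0)$ satisfies (4.2), and this choice of $(u',d')$ gives (4.1). The choice $d'=R(u')$, together with the Cauchy–Schwarz inequality and the positive definiteness of $N$, shows that $R$ is Lipschitz continuous. □

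**Lemma 4.2.** *The map $\Phi$ is Lipschitz continuous on $\mathbb R^{n+l}$. Moreover, for all $u\in\mathbb R^{n+l}$, $u^*\in\mathcal U^*$ and $t\ge0$,*

$$\|u-t\Phi(R(u))-u^*\|_G^2\le\|u-u^*\|_G^2-t(2-t)\|\Phi(R(u))\|_G^2.\tag{4.4}$$

*Proof.* The map $\Phi$ is smooth away from the origin, and $\Phi(sd)=s\Phi(d)$ for $s>0$. Hence $\Phi$ is continuous at the origin, and its Jacobian is constant along each open ray from the origin. The norm of the Jacobian is therefore bounded by its maximum on the unit sphere. The first assertion follows from the mean value inequality on a segment, which we split at the origin if necessary.

Let $d=R(u)$. If $d=0$, then (4.4) is trivial. Otherwise, (3.2) and (4.1) give

$$\|\Phi(d)\|_G^2=\tfrac12\alpha(d)\|d\|_N^2\le\alpha(d)(u-u^*)^TMd=(u-u^*)^TG\Phi(d).$$

Expanding the left side of (4.4) completes the proof. □

We state the main theorem so that it includes both versions of the scheme.

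**Theorem 4.3.** *Assume the conditions on (1.1) and on $H,G,\mu$ stated above, including $\mathcal U^*\neq\emptyset$. Let $u^0\in\mathbb R^{n+l}$ and*

$$u^{k+1}=u^k-\gamma_k\,\Phi\big(R(u^k)+e^k\big),\tag{4.5}$$

*where $\gamma_k\in[0,2]$, $\gamma_k\to\gamma\in(0,2)$ and $\sum_k\|e^k\|<\infty$. Then $\{u^k\}$ converges to a point of $\mathcal U^*$. In particular, this holds for Algorithm 1, where $\gamma_k=\gamma$ and $e^k=0$.*

*Proof.* By Lemma 4.2, the step (4.5) with $e^k$ deleted does not increase the $G$-distance to any $u^*\in\mathcal U^*$. By the same lemma, restoring $e^k$ moves the result by at most $c\|e^k\|$, where $c$ is a constant. Thus

$$\|u^{k+1}-u^*\|_G\le\|u^k-u^*\|_G+c\|e^k\|.$$

The nonnegative sequence $\|u^k-u^*\|_G+c\sum_{j\ge k}\|e^j\|$ is therefore nonincreasing, and so

$$\{\|u^k-u^*\|_G\}\ \text{converges for every }u^*\in\mathcal U^*.\tag{4.6}$$

Fix $u^*\in\mathcal U^*$. By (4.6), $\{u^k\}$ is bounded, so it has a subsequence $u^{k_j}\to\bar u$. Since $R$ and $\Phi$ are continuous, (4.5) gives

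$$u^{k_j+1}\to\bar u-\gamma\Phi(R(\bar u)).$$

By (4.6), these two limits are at the same $G$-distance from $u^*$. Then (4.4), with $u=\bar u$ and $t=\gamma$, forces $\Phi(R(\bar u))=0$. Hence $R(\bar u)=0$, and $\bar u\in\mathcal U^*$ by Lemma 4.1. We may now apply (4.6) to $\bar u$. The sequence $\|u^k-\bar u\|_G$ converges and has a subsequence tending to zero, so $u^k\to\bar u$. □

*Remark* 4.1. The inclusion (4.2) also connects the scheme with [1, 6]. With $w=(\tilde x,\nu_0)$ and $B=MK^{-1}$, it reads $B(u-w)\in T(w)$. Thus $w$ is the warped resolvent of $T$ at $u$, with kernel $B$. For $R(u)\neq0$, the point $u-\Phi(R(u))$ is the $G$-projection of $u$ onto the half-space $\{z\mid(z-w)^TMR(u)\le0\}$. Once (4.2) is known, the exact case can therefore also be deduced from [6, Theorem 2] or [1, Theorem 4.2]. The proof above uses neither result.

## 5. The inexact version of the scheme

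Let $\epsilon_k\in[0,1)$ satisfy $\sum_k\epsilon_k<\infty$. As before, $\tilde u^k$ denotes the exact predictor (3.1) at $u^k$.

> **Algorithm 2** ([4, Algorithm 2]). Choose $u^0\in\mathbb R^{n+l}$. For $k=0,1,\dots$, find $\hat x_1^k,\dots,\hat x_m^k$ with $\|\hat x_i^k-\tilde x_i^k\|\le\epsilon_k$. Put $\hat\lambda^k=\lambda^k-H(A\hat x^k-b)$ and $\hat u^k=(\hat x^k,\hat\lambda^k)$, and set
> $$u^{k+1}=u^k-\gamma(1-\epsilon_k)\,\Phi(u^k-\hat u^k).$$

**Theorem 5.1.** *Under the standing assumptions, the sequence $\{u^k\}$ of Algorithm 2 converges to a point of $\mathcal U^*$.*

*Proof.* The iteration is (4.5) with $\gamma_k=\gamma(1-\epsilon_k)\to\gamma$ and

$$e^k=\tilde u^k-\hat u^k=\big(\tilde x^k-\hat x^k,\ -HA(\tilde x^k-\hat x^k)\big).$$

Since $\|e^k\|=O(\epsilon_k)$, Theorem 4.3 applies. □

*Remark* 5.1. We have stated the error criterion as it is used in the proof in [4]. The algorithm printed there also forms the inexact multipliers

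$$\hat\nu_0=\nu_0,\qquad\hat\nu_i=\hat\nu_{i-1}+\mu HA_i(x_i-\hat x_i),$$

where we suppress $k$. An implementation would naturally require $\|\hat x_i-z_i\|\le\epsilon_k$ instead, where $z_i$ solves the $i$th subproblem with $\hat\nu_{i-1}$ in place of $\nu_{i-1}$. Theorem 5.1 holds for this criterion too.

Indeed, the optimality conditions for $z_i$ and $\tilde x_i$ and the monotonicity of $\partial f_i$ give

$$\mu\|A_i(z_i-\tilde x_i)\|_H^2\le(\hat\nu_{i-1}-\nu_{i-1})^TA_i(z_i-\tilde x_i).$$

Since $\hat\nu_{i-1}-\nu_{i-1}=\mu H\sum_{j<i}A_j(\tilde x_j-\hat x_j)$, the Cauchy–Schwarz and triangle inequalities yield

$$\|A_i(\hat x_i-\tilde x_i)\|_H\le\|A_i(\hat x_i-z_i)\|_H+\sum_{j<i}\|A_j(\hat x_j-\tilde x_j)\|_H.$$

By induction on $i$ and the full column rank of $A_i$, we obtain $\|\hat x_i-\tilde x_i\|\le C\epsilon_k$, with $C$ independent of $k$. This is all that the proof of Theorem 5.1 requires.

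## 6. Concluding remarks

Both convergence theorems of [4] follow from the inclusion (4.2) and the homogeneity of the correction map. Since $R$ is continuous and vanishes at the limit, the predictors $\tilde u^k$ and $\hat u^k$ converge to the same point as $u^k$.

The finiteness of the $\theta_i$ was needed only to ensure that the $f_i$ are closed and proper, and to identify $\mathcal U^*$ with the solution set of the variational inequality in [4]. The same proof therefore gives convergence to a zero of $T$ for arbitrary closed proper convex functions $f_i$, provided that such a zero exists. The proof uses compactness, so we make no claim in infinite dimensions.

## References

Statement numbers in [1], [6] and [10] refer to the arXiv versions.

[1] M. N. Bùi and P. L. Combettes, *Warped proximal iterations for monotone inclusions*, J. Math. Anal. Appl. **491** (2020), 124315. arXiv:1908.07077.

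[2] C. Chen, B. He, Y. Ye, and X. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Program. **155** (2016), 57–79.

[3] P. L. Combettes, *Quasi-Fejérian analysis of some optimization algorithms*, Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 115–152.

[4] Y.-H. Dai, D. Han, X. Yuan, and W. Zhang, *A sequential updating scheme of the Lagrange multiplier for separable convex programming*, Math. Comp. **86** (2017), 315–343.

[5] L. Elsner, I. Koltracht, and M. Neumann, *Convergence of sequential and asynchronous nonlinear paracontractions*, Numer. Math. **62** (1992), 305–319.

[6] P. Giselsson, *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim. **31** (2021), 2199–2226. arXiv:1908.07449.

[7] R. Glowinski and A. Marrocco, *Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires*, RAIRO Anal. Numér. **9** (1975), no. R-2, 41–76.

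[8] B. He and X. Yuan, *On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization*, arXiv:2204.11522 (2022).

[9] M. R. Hestenes, *Multiplier and gradient methods*, J. Optim. Theory Appl. **4** (1969), 303–320.

[10] P. Latafat and P. Patrinos, *Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators*, Comput. Optim. Appl. **68** (2017), 57–93. arXiv:1602.08729.

[11] J. I. Madariaga, *Inexact asynchronous block-iterative primal-dual decomposition algorithm for monotone inclusions*, arXiv:2612.12008 (2026).

[12] R. T. Marcavillaca and F. Roldán, *Inexact warped resolvent iterations*, arXiv:2606.15426 (2026).

[13] M. J. D. Powell, *A method for nonlinear constraints in minimization problems*, Optimization, Academic Press, London, 1969, pp. 283–298.

[14] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, Optimizing Methods in Statistics, Academic Press, New York, 1971, pp. 233–257.

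[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[16] Y. Shen, Y. Zuo, and X. Zhang, *A new sequential updating scheme of the Lagrange multiplier for multi-block linearly constrained separable convex optimization with relaxed step sizes*, preprint, Optimization Online (2019).

[17] M. V. Solodov and B. F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal. **6** (1999), 59–70.
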